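# Squares of Linear Stochastic Volterra Integral Equations and the Dimension of the Second Order Adjoint Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng's proof of the stochastic maximum principle uses a linear equation for the square $X_1X_1^\top$ of the first variation. Wang and Yong doubted that such an equation exists for stochastic Volterra integral equations, and introduced an adjoint unknown with two time variables instead. We study when the second variable can be avoided. All kernels, including those of the competing equations, are deterministic and dominated by square integrable convolution kernels.

For convolution equations in any dimension whose control kernel has no dead time, $X_1X_1^\top$ is the output of a finite linear Volterra system if and only if $X_1$ is the output of a linear stochastic differential equation with constant coefficients. For scalar convolution equations whose diffusion kernels have no dead time, we find the least dimension of a backward equation, of the type of the first order adjoint equation, that gives the second order term for all bounded adapted weights. It is infinite unless two effective kernels are exponential polynomials. For the driftless scalar equation with kernel $(t-s)^{-\alpha}$, $0<\alpha<\frac12$, the best approximation by such an equation of dimension $N$ has error $\exp(-\Theta(\sqrt N))$.

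**Keywords.** Stochastic Volterra integral equations, spike variation, second order adjoint equation, Malliavin calculus, Hankel rank.

**AMS Mathematics subject classification.** 45D05, 60H07, 60H20, 93B20, 93E20

## 1 Introduction

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Our question comes from the controlled forward stochastic Volterra integral equation (FSVIE, for short)
$$X(t)=\varphi(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dW(s)$$
in $\mathbb R^n$, with the cost $\mathbb E\int_0^Tg(t,X(t),u(t))dt$. If the control domain is not convex, necessary conditions are obtained by changing the control on a short interval $[\tau,\tau+\varepsilon]$. The leading change of the state solves
$$X_1(t)=\int_0^tA(t,s)X_1(s)ds+\int_0^t\big[C(t,s)X_1(s)+B(t,s)\mathbf 1_{[\tau,\tau+\varepsilon]}(s)\big]dW(s),\tag{1.1}$$
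where $A=b_x$, $C=\sigma_x$, and $B$ is the change of $\sigma$ caused by the spike. The expansion of the cost contains
$$\mathscr E(\varepsilon)=\mathbb E\int_0^TX_1(t)^\top H(t)X_1(t)dt,\tag{1.2}$$
where the adapted weight $H$ is the Hessian of the Hamiltonian. For a stochastic differential equation (SDE, for short), Peng [11] handled (1.2) by writing a linear SDE for $X_1X_1^\top$ and passing to its dual. We ask how far this device extends.

**Problem (S).** (a) When does $X_1X_1^\top$, together with finitely many further processes, solve a linear FSVIE? (b) When can the limit of $\mathscr E(\varepsilon)/\varepsilon$ be computed from one linear backward equation of the kind that serves as the first order adjoint equation? How large must its dimension be?

The first order adjoint equation is a Type-II backward stochastic Volterra integral equation (BSVIE, for short), found by Yong [15]. Wang [13] represented (1.2) by implicit operator-valued processes. Wang and Yong [14] considered a useful linear FSVIE for $X_1X_1^\top$ unlikely. They derived a system of four backward equations, the last of which has an unknown $P_4(r,t)$ and lay outside the existing BSVIE theory. Hamaguchi [8] treated singular kernels by an infinite-dimensional lift, and his second order adjoint process also carries two continuous parameters. So does the Riccati–Volterra equation of [9]. To our knowledge, none of these constructions has been shown to be necessary.

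Infinite memory does not settle the matter. Friesen, Gerhold and Wiedermann [5, 6] proved that broad classes of FSVIEs are not Markovian, but the competing system in Problem (S) may have infinite memory too. Indeed, for $n=1$ and deterministic kernels, $\mathbb EX_1^2$ always solves a scalar Volterra equation.

We work with deterministic $A,B,C$. This is the case, for example, when the state equation is affine in $x$ with deterministic data, the control enters additively, and the reference control is deterministic. The competing equations must also have deterministic coefficients. Their dimension is arbitrary, and their kernels need only be measurable and dominated by a square integrable convolution kernel. We prove the following.

* Without any convolution structure, a closed equation for the square forces a finite rank condition on the conditional expectations of the process, with an explicit bound (Theorem 3.1).
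* For convolution kernels, if $B$ does not vanish identically near zero, the answer to (a) is positive exactly when (1.1) reduces to a linear SDE with constant coefficients (Theorem 4.1).
* For scalar convolution equations, if neither $B$ nor $C$ vanishes identically near zero, the least dimension in (b) is the least order of a constant coefficient differential equation satisfied by two effective kernels (Theorem 5.1).
* For $n=1$, $A=0$ and $B=C=(t-s)^{-\alpha}$ with $0<\alpha<\frac12$, the dimension needed for accuracy $\eta$ in (b) is of exact order $\log^2(1/\eta)$ (Theorem 6.1).

The main idea is to separate past from future at the time $s$ of a Malliavin derivative. For a linear FSVIE, that derivative depends on the past only through the present state, however long the memory is. The derivative of a square also contains an undifferentiated factor, which carries the whole memory. Comparing the two shows that the memory depends on finitely many variables, in a nonlinear way. We then prove that, for linear FSVIEs, such dependence forces finite linear dimension.

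Measuring the dimension of a realization by a Hankel rank is classical; see Fliess [4]. Our passage from nonlinear to linear dimension is in the spirit of Filipović and Teichmann [3], although its hypotheses and proof are different. Chaos expansions for linear FSVIEs were developed by Hamaguchi [7].

Section 2 contains preliminaries. Section 3 gives the general rank theorem, which rests on a proposition proved in Section 7. Sections 4 and 5 answer the two parts of Problem (S). Section 6 treats approximation for fractional kernels, and Section 8 describes what remains open.

## 2 Preliminaries

Write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$, and let $\mathcal F^s$ be generated by the increments of $W$ after time $s$. Let $\mathbb L^2$ denote the square integrable progressively measurable processes on $[0,T]$, with values in a Euclidean space clear from the context.

We use the Malliavin derivative $D$ as in [10]. For a random variable with chaos expansion $F=\sum_jF_j$, put
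$$\|F\|_\lambda^2=\sum_j\lambda^{2j}\mathbb E|F_j|^2,\qquad \mathcal G=\{F:\|F\|_\lambda<\infty\text{ for all }\lambda\ge1\}.$$
This is the space of Potthoff and Timpel [12]. Hypercontractivity gives $\|F\|_{L^p}\le\|F\|_{\sqrt{p-1}}$ for $p\ge2$.

**Lemma 2.1.** *$\mathcal G$ is an algebra. If $F\in\mathcal G$, then $\mathbb P(F=0)$ is $0$ or $1$.*

*Proof.* The product $F_jF'_k$ lies in the chaoses of order at most $j+k$, and its $L^2$ norm is at most $3^{(j+k)/2}\|F_j\|_{L^2}\|F'_k\|_{L^2}$. Summing gives $\|FF'\|_\lambda\le2\|F\|_{4\lambda}\|F'\|_{4\lambda}$.

Let $O=\{F=0\}$ and $h\in L^2(0,T)$. By locality of $D$ [10, Proposition 1.3.16], all directional derivatives $D_h^kF$ vanish a.s. on $O$. Also,
$$\sum_k\frac{\|D_h^kF_j\|_{L^2}}{k!}\le\sum_k\frac{\|h\|^k}{\sqrt{k!}}\binom jk^{1/2}\|F_j\|_{L^2}\le e^{\|h\|^2/2}2^{j/2}\|F_j\|_{L^2}.$$
We may therefore sum Taylor's formula over the chaoses, which gives $F(W+\int h)=\sum_kD_h^kF/k!=0$ on $O$. Using $h$ and $-h$, we see that $\mathbf 1_O$ is invariant under Cameron–Martin shifts. Hence it is constant. ∎

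A *kernel* is a deterministic Borel matrix function on $\{0\le s<t\le T\}$ whose norm is at most $k(t-s)$ for some $k\in L^2(0,T)$. A *linear system of dimension $N$* is an equation
$$\Xi(t)=\Psi(t)+\mathcal K\Xi(t),\qquad \mathcal K\Xi(t)=\int_0^t\mathbf A(t,s)\Xi(s)ds+\int_0^t\mathbf C(t,s)\Xi(s)dW(s),\tag{2.1}$$
with kernels $\mathbf A,\mathbf C$ and deterministic $\Psi\in L^2(0,T;\mathbb R^N)$. The operator $\mathcal K$ is a contraction on $\mathbb L^2$ for the weight $e^{-\beta t}$ with $\beta$ large. Thus $I-\mathcal K$ is invertible.

**Definition 2.1.** A vector or matrix process $F$ has *order at most $N$* if $F(t)=\Lambda(t)\Xi(t)$ for a.e. $(t,\omega)$, where $\Xi$ solves a linear system of dimension $N$ and $\Lambda$ is a bounded deterministic family of linear maps.

Let $\mathbf R$ be the resolvent of $\mathbf A$, and let $\star$ denote composition of Volterra kernels. The stochastic Fubini theorem turns (2.1) into
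$$\Xi(t)=\psi(t)+\int_0^t\mathbf K(t,s)\Xi(s)dW(s),\qquad \mathbf K=\mathbf C+\mathbf R\star\mathbf C,\quad\psi=\Psi+\mathbf R\star\Psi,\tag{2.2}$$
and $\mathbf K$ is again a kernel. Define $\mathbf G$ by
$$\mathbf G(t,s)=\mathbf K(t,s)+\int_s^t\mathbf K(t,r)\mathbf G(r,s)dW(r).$$

**Proposition 2.1.** *The variable $\mathbf G(t,s)$ is $\mathcal F^s$-measurable. For each $\lambda$ there is $\rho_\lambda\in L^1(0,T)$ with $\|\mathbf G(t,s)\|_\lambda^2\le\rho_\lambda(t-s)$. Moreover, $\int_0^T\|\Xi(t)\|_\lambda^2dt<\infty$, and for a.e. $s<t$,*
$$D_s\Xi(t)=\mathbf G(t,s)\Xi(s).\tag{2.3}$$

*Proof.* The $j$-th chaos of $\Xi(t)$ is the iterated integral of
$$\mathbf K(t,s_1)\mathbf K(s_1,s_2)\cdots\mathbf K(s_{j-1},s_j)\psi(s_j),\qquad t>s_1>\dots>s_j,$$
and the expansion of $\mathbf G$ is similar. If $k$ dominates $\mathbf K$, take $\rho_\lambda=\sum_{j\ge1}\lambda^{2j-2}(k^2)^{*j}$. This is integrable, and it gives both bounds. The derivative $D_s$ fixes one of the variables $s_i$ at $s$. The factors to its left sum to $\mathbf G(t,s)$, and those to its right sum to $\Xi(s)$. ∎

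A term $\int_0^t\Psi_1(t,s)dW(s)$, with $\Psi_1$ a kernel, may be added to (2.1) by adjoining the constant $1$ to $\Xi$. Formula (2.3) then remains true, with the same $\mathbf G$, at the times $s$ where $\Psi_1(\cdot,s)=0$.

We also need a local form of Kronecker's theorem on Hankel operators. Below, $\partial$ denotes distributional differentiation.

**Lemma 2.2.** *Let $f_1,\dots,f_k\in L^2(0,T)$ and $0<\ell<T$. Let $\Sigma\subset[0,T-\ell]$ be closed and without isolated points. If the functions $f_i(r+\cdot)\in L^2(0,\ell)$, $r\in\Sigma$, span a space of dimension at most $N$, then there is a monic polynomial $p$ of degree at most $N$ such that $p(\partial)f_i=0$ on $\Sigma+(0,\ell)$ for every $i$.*

*Proof.* The span is a closed subspace of $\mathcal D'(0,\ell)$, and $r\mapsto f_i(r+\cdot)$ is smooth with values in $\mathcal D'(0,\ell)$. Difference quotients along $\Sigma$ show inductively that every $f_i^{(j)}(r+\cdot)$, $r\in\Sigma$, belongs to the span. So the span is invariant under $\partial$. Take for $p$ the characteristic polynomial of $\partial$ on it. ∎

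Solutions of equations $p(\partial)f=0$ are called *exponential polynomials*. In Sections 4–6 we make the following assumption on (1.1).

**(H)** The coefficients depend only on $t-s$, with deterministic $A,C\in L^2(0,T;\mathbb R^{n\times n})$ and $B\in L^2(0,T;\mathbb R^n)$.

With $R=\sum_{j\ge1}A^{*j}$, the *effective kernels* are
$$K=C+R*C,\qquad L=B+R*B,$$
extended by zero to negative arguments. Equation (1.1) becomes
$$X_1(t)=\int_0^t\big[K(t-s)X_1(s)+L(t-s)\mathbf 1_{[\tau,\tau+\varepsilon]}(s)\big]dW(s).\tag{2.4}$$
In particular, $X_1$ has order at most $n+1$.

A function has *no dead time* if it does not vanish a.e. on any interval $(0,\delta)$. Since $B=L-A*L$, this property holds for $B$ if and only if it holds for $L$. The same is true of $C$ and $K$.

## 3 Processes Whose Squares Have Finite Order

For a process $F$ of finite order, let
$$\mathcal T_s=\{t\in(s,T):\mathbb E|D_sF(t)|^2>0\}.$$
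These are the times at which $F$ is affected by the noise at time $s$. The main result of this section concerns the conditional expectations $\mathbb E_sF(t)$. For a driftless equation, they form the auxiliary process used in [14].

**Theorem 3.1.** *Let the vector process $F$ have order at most $n$, and let $FF^\top$ have order at most $N$. Then, for a.e. $s$, the components of*
$$\mathbb E_sF(t)-\mathbb EF(t),\qquad t\in\mathcal T_s\ \text{outside a null set},$$
*span a subspace of $L^2(\Omega)$ of dimension at most $n(n+N)$.*

The proof uses the following comparison between linear dimension and the rank of the Malliavin derivative. It is proved in Section 7.

**Proposition 3.1.** *Let $X$ solve a linear system of dimension $n$. Let $c:(0,s)\to\mathbb R^{q\times n}$ be deterministic, with $\int_0^s|c(\theta)|^2(1+\|X(\theta)\|_\lambda^2)d\theta<\infty$ for all $\lambda$. Put*
$$y=\int_0^sc(\theta)X(\theta)dW(\theta).$$
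*If $Dy_1,\dots,Dy_q$ a.s. span a subspace of $L^2(0,s)$ of dimension at most $m$, then $y_1,\dots,y_q$ span a subspace of $L^2(\Omega)$ of dimension at most $nm$.*

The factor $n$ cannot be lowered in general. Let $h_j(W(t),t)$ be the Hermite martingales, and take $X=(h_0,\dots,h_{n-1})$ and $y_j=h_j(W(s),s)$ for $1\le j\le n$. The $y_j$ are linearly independent, while $m=1$.

*Proof of Theorem 3.1.* Write $F=MX$ and $FF^\top=\Lambda\Xi$, where $X$ and $\Xi$ solve linear systems of dimensions $n$ and $N$. Fix $s$ such that $X(s),\Xi(s)\in\mathcal G$ and such that (2.3) for both systems, and the product rule below, hold for a.e. $t>s$. Almost every $s$ qualifies.

Let $\nabla$ be the Malliavin derivative restricted to $(0,s)$. Define the $\mathcal F_s$-measurable random subspace
$$\mathcal V=\operatorname{span}\{\nabla X_1(s),\dots,\nabla X_n(s),\nabla\Xi_1(s),\dots,\nabla\Xi_N(s)\}\subset L^2(0,s),$$
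where subscripts denote components. Since $\nabla$ annihilates $\mathcal F^s$-measurable variables, (2.3) shows that $\nabla D_sF_i(t)$ and $\nabla D_s(F_iF_j)(t)$ belong to $\mathcal V$.

Apply $\nabla$ to the product rule $D_s(F_iF_j)=F_iD_sF_j+F_jD_sF_i$. This gives
$$D_sF_j(t)\,\nabla F_i(t)+D_sF_i(t)\,\nabla F_j(t)\in\mathcal V.\tag{3.1}$$
For a.e. $t\in\mathcal T_s$, Lemma 2.1 provides an index $j$ with $D_sF_j(t)\ne0$ a.s. Taking $i=j$ in (3.1) gives $\nabla F_j(t)\in\mathcal V$. Then (3.1) gives $\nabla F_i(t)\in\mathcal V$ for every $i$. The projection onto $\mathcal V^\perp$ is $\mathcal F_s$-measurable, so
$$\nabla\mathbb E_sF_i(t)=\mathbb E_s\nabla F_i(t)\in\mathcal V.$$

Finally, if $K$ is the kernel of $X$ in the form (2.2), then
$$\mathbb E_sF(t)-\mathbb EF(t)=\int_0^sM(t)K(t,\theta)X(\theta)dW(\theta).$$
For a.e. $t$ the integrand meets the hypothesis of Proposition 3.1. Apply that proposition, with $m=n+N$, to any finite collection of these components. ∎

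**Remark 3.1.** For scalar $F$, the square may be replaced by $f(F)$, where $f$ is any polynomial of degree at least two. Relation (3.1) becomes $f''(F)D_sF\,\nabla F\in\mathcal V$. By Lemma 2.1, $f''(F(t))\ne0$ a.s. unless $F(t)$ is constant.

## 4 Closed Equations for the Square of the Variation

Let $\mathcal R$ be the smallest subspace of $\mathbb R^n$ such that $L(r)\in\mathcal R$ and $K(r)\mathcal R\subset\mathcal R$ for a.e. $r$. The chaos expansion of (2.4) shows that $X_1$ takes values in $\mathcal R$.

**Theorem 4.1.** *Let (H) hold, and suppose that $B$ has no dead time. The following are equivalent.*

*(i) For one spike $[0,\varepsilon]$, the process $X_1X_1^\top$ has finite order.*

*(ii) The functions $L$ and $Kv$, $v\in\mathcal R$, are exponential polynomials on $(0,T)$.*

*(iii) There are constant matrices $M,S,\kappa$ and a vector $\ell$ such that, for every spike, $X_1=MY$, where*
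$$dY=SY\,ds+\big(\kappa MY+\ell\,\mathbf 1_{[\tau,\tau+\varepsilon]}\big)dW,\qquad Y(0)=0.$$

*(iv) For every spike, $X_1X_1^\top$ has finite order.*

*Proof.* If (ii) holds, choose the matrices so that $L(r)=Me^{rS}\ell$ and $K(r)v=Me^{rS}\kappa v$ for $v\in\mathcal R$. Variation of constants gives (iii). If (iii) holds, Itô's formula gives a linear SDE for $(1,Y,YY^\top)$, and (iv) follows. Clearly (iv) implies (i). It remains to deduce (ii) from (i).

*Step 1. Two finite-dimensional spans.* Choose $s\in(0,\varepsilon)$ as in Theorem 3.1. Since $\mathbb EX_1=0$, we have $\mathbb ED_sX_1(t)=L(t-s)$. Hence $\mathcal T_s$ contains a.e. $t$ with $L(t-s)\ne0$.

Put $\Gamma(\theta)=\mathbb E[X_1(\theta)X_1(\theta)^\top]$. For finitely many times $t_j>s$ and vectors $z_j$, the Itô isometry gives
$$\mathbb E\Big|\sum_jz_j^\top\mathbb E_sX_1(t_j)\Big|^2=\int_0^s\Big(\Big|\sum_jz_j^\top K(t_j-\theta)\Gamma(\theta)^{1/2}\Big|^2+\Big|\sum_jz_j^\top L(t_j-\theta)\Big|^2\Big)d\theta.$$
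By Theorem 3.1, each of the following two families of functions on $(0,s)$ therefore has finite-dimensional span, with $t$ ranging over $\mathcal T_s$ outside a null set:

* the components of $L(t-\cdot)$;
* the components of $K(t-\cdot)v$, for a fixed $v$ that lies in the range of $\Gamma(\theta)$ for a.e. $\theta\in(0,s)$.

*Step 2. The kernel $L$.* Let $\Sigma$ be the support of Lebesgue measure restricted to $\{r\in(0,T-s):L(r)\ne0\}$. It contains $0$ and has no isolated points. Continuity of translations in $L^2$ and Lemma 2.2 give a monic $p$ with $p(\partial)L=0$ on $\Sigma+(0,s)$.

Let $\beta\in[s,T]$ be maximal such that $p(\partial)L=0$ on $(0,\beta)$. On that interval $L$ is analytic and not identically zero, so $\Sigma\supset[0,\min(\beta,T-s)]$. It follows that $\beta\ge\min(\beta+s,T)$, and hence $\beta=T$. Thus $L$ is an exponential polynomial, and $\mathcal T_s$ has full measure in $(s,T)$.

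*Step 3. The kernel $K$.* Let $\mathcal R_0$ be the span of the values of $L$. Let $\mathcal R_{j+1}$ be the span of $\mathcal R_j$ and of the essential values of $Kv$, $v\in\mathcal R_j$. These spaces increase to $\mathcal R$. For a.e. $\theta\in(0,s)$,
$$\Gamma(\theta)=\int_0^\theta\big[L(r)L(r)^\top+K(r)\Gamma(\theta-r)K(r)^\top\big]dr.\tag{4.1}$$
Since $L$ is analytic, the range of $\Gamma(\theta)$ contains $\mathcal R_0$.

Suppose that this range contains $\mathcal R_j$ for a.e. $\theta$. Step 1 and Lemma 2.2, now with $\Sigma=[0,T-s]$, show that $Kv$ is an exponential polynomial for each $v\in\mathcal R_j$. If $\Gamma(\theta)z=0$, then (4.1) gives $z^\top K(r)v=0$ for a.e. $r<\theta$, and analyticity extends this to all $r$. So the range of $\Gamma(\theta)$ contains $\mathcal R_{j+1}$. Induction proves (ii). ∎

**Remark 4.1.** Let $n=1$.

(a) Suppose that $A=ak$, $B=k$, $C=ck$, where $k$ has no dead time. Then $L=k+a\,k*L$ and $K=cL$. Resolvents of exponential polynomials are exponential polynomials, so (ii) holds exactly when $k$ is one. The square has no closed equation for $k(r)=r^{-\alpha}$, $0<\alpha<\frac12$. It also has none for $k(r)=(1+r)^{-1}$, which is allowed in [14].

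(b) The original kernels need not be exponential polynomials. For any $A$, the choice $B=C=1-1*A$ gives $K=L=1$.

(c) Dead time must be excluded. If $A=C=0$ and $B=\mathbf 1_{(\delta,T)}$, then $X_1$ is a delayed solution of an SDE, and its square has finite order.

## 5 The Dimension of the Second Order Adjoint Equation

An adjoint equation only has to reproduce (1.2) up to $o(\varepsilon)$, so part (b) of Problem (S) needs a separate argument. From now on, $n=1$ and (H) holds. Define
$$X^\tau(t)=L(t-\tau)+\int_\tau^tK(t-s)X^\tau(s)dW(s),\qquad \mathcal PH(\tau)=\mathbb E_\tau\int_\tau^TH(t)X^\tau(t)^2dt.$$
Let $G$ be the process $\mathbf G$ associated with $K$.

**Lemma 5.1.** *For bounded adapted $H$ and $\tau<T$, we have $\varepsilon^{-1}\mathbb E_\tau\int_0^THX_1^2dt\to\mathcal PH(\tau)$ in $L^1(\Omega)$ as $\varepsilon\to0$.*

*Proof.* Put $\xi=\varepsilon^{-1/2}(W(\tau+\varepsilon)-W(\tau))$. By continuity of translations, the inhomogeneous term of (2.4) is $\sqrt\varepsilon\,\xi L(\cdot-\tau-\varepsilon)+o(\sqrt\varepsilon)$ in $\mathbb L^2$. Hence $X_1=\sqrt\varepsilon\,\xi X^{\tau+\varepsilon}+o(\sqrt\varepsilon)$. Also $X^{\tau+\varepsilon}\to X^\tau$ in $\mathbb L^2$.

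Replace $H$ by its conditional expectation given the increments of $W$ outside $[\tau,\tau+\varepsilon]$. The change tends to zero boundedly in measure, and $(\xi X^{\tau+\varepsilon})^2$ is uniformly integrable. After this replacement, $\xi^2$ is independent of the other factors and has mean one. ∎

This limit is the second order term of the maximum principle. Under the hypotheses of [14], and with zero terminal cost, it is expressed there through $P_1,\dots,P_4$. Since [14] allows random costs, we look for a formula valid for all bounded adapted weights.

**Definition 5.1.** An *adjoint scheme of dimension $N$* consists of kernels $\mathbf A,\mathbf C,\mathbf f,\mathbf g$ and bounded deterministic functions $\Lambda,\mathbf e$. Given $H\in\mathbb L^2$, let $(\mathbf Y,\mathbf Z)$ be the $\mathbb R^N$-valued adapted M-solution of
$$\mathbf Y(t)=\Lambda(t)^\top H(t)+\int_t^T\big[\mathbf A(s,t)^\top\mathbf Y(s)+\mathbf C(s,t)^\top\mathbf Z(s,t)\big]ds-\int_t^T\mathbf Z(t,s)dW(s).\tag{5.1}$$
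The output of the scheme is
$$\mathcal SH(\tau)=\mathbf e(\tau)^\top\mathbf Y(\tau)+\mathbb E_\tau\int_\tau^T\big[\mathbf f(t,\tau)^\top\mathbf Y(t)+\mathbf g(t,\tau)^\top\mathbf Z(t,\tau)\big]dt.$$
The scheme is *exact* if $\mathcal SH=\mathcal PH$ for all bounded adapted $H$.

As in [15], the M-solution condition is $\mathbf Y(t)=\mathbb E\mathbf Y(t)+\int_0^t\mathbf Z(t,s)dW(s)$. Taking $\mathbb E_t$ in (5.1) gives $\mathbf Y=\Lambda^\top H+\mathcal K^*\mathbf Y$, with $\mathcal K$ as in (2.1). Thus (5.1) is uniquely solvable, and $\mathcal S$ is bounded on $\mathbb L^2$.

For bounded deterministic $w$, duality gives $\mathcal S^*w=\Lambda\Xi^w$, where
$$\Xi^w(t)=\mathbf e(t)w(t)+\int_0^t\mathbf f(t,\tau)w(\tau)d\tau+\int_0^t\mathbf g(t,\tau)w(\tau)dW(\tau)+\mathcal K\Xi^w(t).$$
If $w$ is supported in $[0,a]$, Proposition 2.1 and the observation after it yield
$$D_s\mathcal S^*w(t)=\Lambda(t)\mathbf G(t,s)\Xi^w(s)\qquad\text{for a.e. }a<s<t.\tag{5.2}$$

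Let $d$ be the least degree of a monic polynomial $p$ such that $p(\partial)K=p(\partial)L=0$ on $(0,T)$. Put $d=\infty$ if there is no such polynomial.

**Theorem 5.1.** *Let $n=1$, let (H) hold, and suppose that neither $B$ nor $C$ has dead time. An exact adjoint scheme of dimension $N$ exists if and only if $N\ge d$.*

*Proof. Step 1. Construction.* Suppose that $d<\infty$. With a $d\times d$ companion matrix $S$, write $K(r)=Me^{rS}\kappa$ and $L(r)=Me^{rS}\ell$. Then $X^\tau=MY$, where
$$dY=SY\,ds+\kappa X^\tau dW,\qquad Y(\tau)=\ell.$$
Put $\Xi^\tau=X^\tau Y=YY^\top M^\top$, so that $(X^\tau)^2=M\Xi^\tau$. Itô's formula gives
$$d(YY^\top)=\big[SYY^\top+YY^\top S^\top+(M\Xi^\tau)\kappa\kappa^\top\big]ds+\big[\kappa(\Xi^\tau)^\top+\Xi^\tau\kappa^\top\big]dW.$$
Apply variation of constants and multiply on the right by $M^\top$. We find $\Xi^\tau=\mathbf f(\cdot-\tau)+\mathcal K\Xi^\tau$ on $[\tau,T]$, with the convolution kernels
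$$\mathbf f(r)=L(r)e^{rS}\ell,\qquad \mathbf A(r)=K(r)e^{rS}\kappa M,\qquad \mathbf C(r)=e^{rS}\kappa Me^{rS}+K(r)e^{rS}.$$
Take $\Lambda=M$ and $\mathbf e=\mathbf g=0$. Duality, applied after multiplying $\Xi^\tau$ by the indicator of an arbitrary event in $\mathcal F_\tau$, gives $\mathcal SH=\mathcal PH$. Larger dimensions are obtained by adding zero components.

*Step 2. Two factors that do not vanish.* We have
$$\mathbb EG(t,s)^2=\sum_{j\ge1}(K^2)^{*j}(t-s),\qquad \mathbb EX^\tau(t)^2=\sum_{j\ge0}\big((K^2)^{*j}*L^2\big)(t-\tau).$$
Both are positive at every positive lag. To see this for the second series, note that $K^2*L^2$ dominates the continuous function $(K^2\wedge1)*(L^2\wedge1)$, which is positive on intervals arbitrarily close to zero. Each further convolution with $K^2$ is positive on the translate of such an interval by any point of $\operatorname{supp}K$. These points can be chosen positive and arbitrarily small, so repeated translates cover $(0,T)$. The first series is treated in the same way.

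By Lemma 2.1, $G(t,s)$ and $X^\tau(t)$ are a.s. nonzero at almost every lag.

*Step 3. The lower bound.* Let $\mathcal S$ be exact, of dimension $N$. Then
$$\mathcal S^*w(t)=\int_0^tw(\tau)X^\tau(t)^2d\tau.$$
Choose $s\in(0,T)$ so that the next identity holds for a.e. $t>s$, for every indicator $w$ of an interval with rational endpoints in $[0,s)$. By (2.3) and (5.2), almost every $s$ qualifies:
$$2G(t,s)\int_0^sw(\tau)X^\tau(s)X^\tau(t)d\tau=\Lambda(t)\mathbf G(t,s)\Xi^w(s).$$
Multiply by a bounded $\mathcal F_s$-measurable variable $\eta$ and condition on $\mathcal F^s$. This gives
$$2G(t,s)\,\mathbb E\Big[\eta\int_0^sw(\tau)X^\tau(s)X^\tau(t)d\tau\,\Big|\,\mathcal F^s\Big]=\Lambda(t)\mathbf G(t,s)\,\mathbb E[\eta\,\Xi^w(s)].$$
Any $N+1$ of the vectors $\mathbb E[\eta\Xi^w(s)]$ are linearly dependent. In the resulting relation we cancel $G(t,s)$, by Step 2, and take expectations. Hence the functions
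$$t\mapsto\int_0^sw(\tau)\,\mathbb E\big[\eta X^\tau(s)\mathbb E_sX^\tau(t)\big]d\tau$$
span a space $V\subset L^2(s,T)$ of dimension at most $N$.

Since $w$ and $\eta$ are arbitrary, $X^\tau(s)\mathbb E_sX^\tau(\cdot)\in V$ for a.e. $(\tau,\omega)$. Cancelling $X^\tau(s)$, we obtain
$$L(\cdot-\tau)+\int_\tau^sK(\cdot-\theta)X^\tau(\theta)dW(\theta)\in V.$$
Project onto $V^\perp$ and take second moments. By Step 2, both $L(\cdot-\theta)$ and $K(\cdot-\theta)$ belong to $V$ for a.e. $\theta\in(0,s)$. By continuity this holds for all $\theta\in[0,s]$. Lemma 2.2, with $\ell=T-s$ and $\Sigma=[0,s]$, gives $d\le N$. ∎

**Remark 5.1.** For a scalar SDE with constant coefficients, $d=1$, as in Peng's theorem. For general $d<\infty$, Peng's symmetric matrix equation for the lifted SDE has $d(d+1)/2$ components, while a BSVIE needs only $d$. For the two kernels in Remark 4.1(a), with $c\ne0$, no dimension suffices, although the first order adjoint equation is scalar.

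Some hypothesis on $C$ is needed. If $C=0$ and $L$ is bounded, then $\mathcal PH(\tau)=\mathbb E_\tau\int_\tau^TL(t-\tau)^2H(t)dt$, which is a scheme of dimension one.

## 6 Approximation for Fractional Kernels

Let $n=1$, $A=0$ and $B(r)=C(r)=r^{-\alpha}$, where $0<\alpha<\frac12$. Then $K=L=r^{-\alpha}$ and $X^\tau(t)=G(t,\tau)$. Put $\nu=\frac12-\alpha$. Constants in this section depend only on $\alpha$, $T$ and the indicated moment exponent.

We have $(K^2)^{*j}(r)=\Gamma(2\nu)^jr^{2\nu j-1}/\Gamma(2\nu j)$, where $\Gamma$ now denotes Euler's function. Hypercontractivity therefore gives, for every finite $p$,
$$\|G(t,s)-K(t-s)\|_{L^p}\lesssim(t-s)^\nu K(t-s).\tag{6.1}$$

If $\phi(t,\tau)$ is independent of $\mathcal F_\tau$, then
$$\big\|\mathbb E_\tau[\phi(t,\tau)H(t)]\big\|_{L^2}\le\|\phi(t,\tau)\|_{L^2}\|H(t)\|_{L^2}.\tag{6.2}$$
With (6.1) and Young's inequality, this shows that $\mathcal P$ extends to a bounded operator on $\mathbb L^2$. Define
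$$e_N=\inf\big\{\|\mathcal P-\mathcal S\|_{\mathbb L^2\to\mathbb L^2}:\mathcal S\text{ is an adjoint scheme of dimension }N\big\}.$$

**Theorem 6.1.** *For this equation, there are $c_1,c_2,c_3>0$ such that*
$$e^{-c_1\sqrt N}\le e_N\le c_3e^{-c_2\sqrt N},\qquad N\ge1.$$

The upper bound combines Theorem 5.1 with the known approximation of powers by exponential sums [1, 2]. The lower bound applies to all schemes, whether or not they come from a Markovian approximation.

*Proof. Step 1. The upper bound.* Following [2], discretize
$$r^{-\alpha}=\frac1{\Gamma(\alpha)}\int_{\mathbb R}e^{\alpha z-re^z}dz$$
by the trapezoidal rule with step $N^{-1/2}$. By Poisson summation, the relative error is $O(e^{-\sqrt N})$, uniformly in $r$. The $L^2(0,T)$ norm of the integrand is $O(\min(e^{\alpha z},e^{-\nu z}))$. Keeping the $N$ central nodes therefore gives a sum $K_N$ of $N$ exponentials with
$$0\le K_N\lesssim K,\qquad \|K-K_N\|_{L^2}\lesssim e^{-c_2\sqrt N}.$$

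Let $G_N$ correspond to $K_N$. The Burkholder–Davis–Gundy and Gronwall inequalities give
$$\int_0^T\|G(r,0)-G_N(r,0)\|_{L^4}^2dr\lesssim\|K-K_N\|_{L^2}^2.$$
Hence $\int_0^T\|G(r,0)^2-G_N(r,0)^2\|_{L^2}dr\lesssim e^{-c_2\sqrt N}$. By Theorem 5.1, the second order term for $K_N$ is the output of a scheme of dimension $N$. Now use (6.2) and Young's inequality.

*Step 2. Reduction to the second chaos.* Fix a scheme $\mathcal S$ of dimension $N$, and let $w=\mathbf 1_{[0,T/4]}$. Put
$$f(t,s,\theta)=\mathbb ED_\theta D_s\mathcal P^*w(t),\qquad \widehat f(t,s,\theta)=\mathbb ED_\theta D_s\mathcal S^*w(t).$$
These are the coefficients of the second chaos, so
$$\iiint_{\theta<s<t}|f-\widehat f|^2\le\frac T4\|\mathcal P-\mathcal S\|^2.\tag{6.3}$$
By (5.2) and independence, for a.e. $s>T/4$,
$$\widehat f(t,s,\theta)=\Lambda(t)\,\mathbb E\mathbf G(t,s)\,\mathbb ED_\theta\Xi^w(s).$$
This has rank at most $N$ as a kernel in $(t,\theta)$.

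For $T/4<\theta<s<t$, formula (2.3) gives
$$f=2\int_0^{T/4}\mathbb E\Big[G(t,s)\,G(\theta,\tau)\big(G(t,\theta)G(s,\tau)+G(s,\theta)G(t,\tau)\big)\Big]d\tau.$$
For $\tau\le T/4$ and $t,t'\in[T/3,T]$, we also have
$$\|G(t,\tau)-G(t',\tau)\|_{L^4}\lesssim|t-t'|^\nu.$$
This follows from the Burkholder–Davis–Gundy inequality after splitting the stochastic integral at $7T/24$. On the first part the kernel is Lipschitz in $t$. On the second, $\|G(\cdot,\tau)\|_{L^4}$ is bounded.

Let $s\in[T/2,3T/4]$, and let $x=t-s$ and $y=s-\theta$ lie in $(0,\delta]$, where $\delta\le T/6$. The last estimate, (6.1) and Hölder's inequality yield
$$f=2m(s)x^{-\alpha}\big[(x+y)^{-\alpha}+y^{-\alpha}+O(\delta^\nu y^{-\alpha})\big],\tag{6.4}$$
where $m(s)=\int_0^{T/4}\mathbb EG(s,\tau)^2d\tau$ is bounded above and away from zero.

*Step 3. A lower bound for singular values.* For large $\ell$, take $\delta=e^{-3\ell/\nu}$ and write $x=\delta e^{-z}$, $y=\delta e^{-z'}$, with $z,z'\in(0,\ell)$. Multiply $f$ and $\widehat f$ by $x^\alpha(xy)^{\alpha/2}/(2m(s))$, and call the results $\phi$ and $\widehat\phi$. The rank of $\widehat\phi$ is still at most $N$. By (6.4),
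$$\phi(z,z')=\Big(2\cosh\frac{z-z'}2\Big)^{-\alpha}+e^{\alpha(z'-z)/2}+O(e^{-2\ell}).$$
The second term has rank one. The first is a convolution kernel whose Fourier transform is
$$\frac{|\Gamma(\alpha/2+i\xi)|^2}{\Gamma(\alpha)}\gtrsim e^{-4|\xi|}.$$

Let $v$ be a combination of $\sin(j\pi z/\ell)$, $1\le j\le N+2$, extended by zero outside $(0,\ell)$. Then $\|v'\|\le\pi(N+2)\|v\|/\ell$. Hence at least three quarters of its Fourier mass lies in $|\xi|\le2\pi(N+2)/\ell$. By the min-max principle, the $(N+2)$-nd eigenvalue of the convolution operator on $L^2(0,\ell)$ is at least $c\,e^{-8\pi(N+2)/\ell}$. Consequently,
$$\|\phi-\widehat\phi\|_{L^2((0,\ell)^2)}\ge c\,e^{-8\pi(N+2)/\ell}-c'\ell e^{-2\ell}.$$

Choose $\ell=\ell_0\sqrt N$ with $\ell_0$ large and independent of $N$. The right side is then at least $\frac c2e^{-\ell}$. Returning to the variables $x,y$ and removing the weight loses at most a factor $e^{-c''\ell}$. Integrate the squared bound over $s\in[T/2,3T/4]$ and apply (6.3). ∎

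## 7 A Proof of Proposition 3.1

We may assume that $y_1,\dots,y_q$ are linearly independent, and we must show that $q\le nm$. Write the system in the form
$$X(t)=\psi(t)+\int_0^tK(t,\theta)X(\theta)dW(\theta).$$

*Step 1. A factorization of $Dy$.* Let $\pi(\theta)$ be the orthogonal projection onto the range of $\mathbb E[X(\theta)X(\theta)^\top]$. Replacing $K(t,\theta)$ by $K(t,\theta)\pi(\theta)$ and $c$ by $c\pi$ changes neither $X$ nor $y$. We make this replacement, and let $G$ correspond to the new kernel.

For a deterministic square integrable row or matrix function $e$, define
$$\widetilde e(\theta)=e(\theta)+\int_\theta^se(r)G(r,\theta)dW(r).$$
By (2.3),
$$D_\theta y=\widetilde c(\theta)X(\theta),\qquad \widetilde c(\theta)=\widetilde c(\theta)\pi(\theta).\tag{7.1}$$
The matrix $\widetilde c(\theta)$ is $\mathcal F^\theta$-measurable. By Proposition 2.1, its entries lie in $\mathcal G$ for a.e. $\theta$. The rows of $c$ are linearly independent in $L^2(0,s;\mathbb R^n)$, because the $y_i$ are linearly independent.

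*Step 2. The rows of $\widetilde c$ are a.s. linearly independent.* Let $\mathcal C$ be the $q$-dimensional row space of $c$. We regard $e\mapsto\widetilde e$ as a random linear map on $\mathcal C$.

For nonzero $e\in\mathcal C$, consider the right endpoint of its essential support. Functions with distinct endpoints are linearly independent, so only finitely many endpoints $a_1>\dots>a_k>0$ occur. Let $\mathcal C_j$ consist of the elements vanishing after $a_j$, and put $\mathcal C_{k+1}=\{0\}$.

For small $\delta$, the intervals $I_j=(a_j-\delta,a_j)$ are disjoint, and restriction to $I_j$ has kernel $\mathcal C_{j+1}$ on $\mathcal C_j$. For $e\in\mathcal C_j$, the restriction of $\widetilde e$ to $I_j$ depends only on that of $e$, and
$$\mathbb E\|\widetilde e-e\|_{L^2(I_j)}^2\le\|e\|_{L^2(I_j)}^2\int_0^\delta\rho_1(r)dr.$$
Sum this over orthonormal bases of the spaces $\mathcal C_j|_{I_j}$, which have $q$ elements in total. By Markov's inequality, with probability at least $1-q\int_0^\delta\rho_1$, we have
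$$\|\widetilde e-e\|_{L^2(I_j)}<\|e\|_{L^2(I_j)}\qquad\text{for all }j\text{ and all }e\in\mathcal C_j\setminus\mathcal C_{j+1}.$$
On this event $e\mapsto\widetilde e$ is injective. Letting $\delta\to0$ proves the claim.

*Step 3. The rank of $\widetilde c$.* By hypothesis and Fubini's theorem, for a.e. tuple $s>\theta_1>\dots>\theta_q>0$, the vectors
$$v_j=\widetilde c(\theta_j)X(\theta_j)\in\mathbb R^q,\qquad 1\le j\le q,$$
a.s. span a space of dimension at most $m$, and their entries belong to $\mathcal G$. Fix such a tuple.

By Lemma 2.1, each minor of $(v_1,\dots,v_q)$ is either a.s. zero or a.s. nonzero. Hence
$$\mathcal J=\{j:v_j\notin\operatorname{span}(v_1,\dots,v_{j-1})\}$$
is a.s. equal to a deterministic set, which has at most $m$ elements.

Let $U_j$ be the sum of the column spaces of $\widetilde c(\theta_i)$ over $i\in\mathcal J$ with $i<j$. If $j\notin\mathcal J$, then $\widetilde c(\theta_j)X(\theta_j)\in U_j$ a.s. The pair $(\widetilde c(\theta_j),U_j)$ is $\mathcal F^{\theta_j}$-measurable, because the times were arranged in decreasing order. It is therefore independent of $X(\theta_j)$.

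By Fubini's theorem, almost surely $\widetilde c(\theta_j)x\in U_j$ for almost every $x$ under the law of $X(\theta_j)$. Any set of full measure for this law spans the range of $\pi(\theta_j)$. In view of (7.1), the whole column space of $\widetilde c(\theta_j)$ lies in $U_j$. Thus
$$\operatorname{rank}\big(\widetilde c(\theta_1),\dots,\widetilde c(\theta_q)\big)\le n|\mathcal J|\le nm\qquad\text{a.s.}\tag{7.2}$$

*Step 4. Conclusion.* The Cauchy–Binet formula gives
$$\det\int_0^s\widetilde c\,\widetilde c^{\,\top}d\theta=\frac1{q!}\sum_{i_1,\dots,i_q=1}^n\int_{(0,s)^q}\det\big(\widetilde c_{i_1}(\theta_1),\dots,\widetilde c_{i_q}(\theta_q)\big)^2d\theta_1\cdots d\theta_q,$$
where $\widetilde c_i$ is the $i$-th column of $\widetilde c$. The left side is a.s. positive by Step 2. If $q>nm$, the right side is a.s. zero by (7.2). Therefore $q\le nm$. ∎

## 8 Concluding Remarks

For the convolution equations considered here, Peng's equation for the square extends precisely to those variational equations that reduce to SDEs. In the scalar case, allowing an error $o(\varepsilon)$ does not help when $B$ and $C$ have no dead time. Unless the effective kernels are exponential polynomials, the system of [14] cannot be replaced by any finite system of the form (5.1). In the fractional example, Theorem 6.1 gives the dimension needed for an approximate replacement.

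Our lower bounds use the independence in (2.3). They do not cover competing equations with random coefficients, or backward equations whose generators also contain $\mathbf Z(t,s)$ with $s>t$. We have not determined the least dimension of an exact scheme for vector-valued states, or the best constant in the exponent of Theorem 6.1.

## References

[1] C. Bayer and S. Breneis, Markovian approximations of stochastic Volterra equations with the fractional kernel, *Quant. Finance* 23 (2023), 53–70.

[2] G. Beylkin and L. Monzón, Approximation by exponential sums revisited, *Appl. Comput. Harmon. Anal.* 28 (2010), 131–149.

[3] D. Filipović and J. Teichmann, Existence of invariant manifolds for stochastic equations in infinite dimension, *J. Funct. Anal.* 197 (2003), 398–432.

[4] M. Fliess, Matrices de Hankel, *J. Math. Pures Appl.* 53 (1974), 197–222.

[5] M. Friesen, S. Gerhold and K. Wiedermann, Stochastic Volterra equations: failure of the time-homogeneous Markov property, arXiv:2510.22416.

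[6] M. Friesen, S. Gerhold and K. Wiedermann, Failure of the Markov property for stochastic Volterra equations, arXiv:2512.08926.

[7] Y. Hamaguchi, Variation of constants formulae for forward and backward stochastic Volterra integral equations, arXiv:2112.01277.

[8] Y. Hamaguchi, Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach, arXiv:2503.07514.

[9] Y. Hamaguchi and T. Wang, Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati–Volterra equations, arXiv:2204.10239.

[10] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[11] S. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.* 28 (1990), 966–979.

[12] J. Potthoff and M. Timpel, On a dual pair of spaces of smooth and generalized random variables, *Potential Anal.* 4 (1995), 637–654.

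[13] T. Wang, Necessary conditions of Pontraygin's type for general controlled stochastic Volterra integral equations, *ESAIM Control Optim. Calc. Var.* 26 (2020), Paper 16.

[14] T. Wang and J. Yong, Spike variations for stochastic Volterra integral equations, arXiv:2205.13486.

[15] J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, *Probab. Theory Related Fields* 142 (2008), 21–77.
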